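# On Generalization of Generative Adversarial Imitation Learning without Independent Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Adversarial Imitation Learning (GAIL) fits a policy to expert trajectories, whose samples are dependent in time. The main theorem of Chen et al. (2020) bounds its generalization error under β-mixing. Their proof combines independent blocks, McDiarmid's inequality, symmetrization and Dudley's integral. This paper gives a short proof that uses none of these tools and invokes no coupling or concentration theorem. Specifically, we show: (1) the theorem follows, with explicit constants, from telescoping one convex potential and applying Markov's inequality once; (2) the same argument removes the logarithmic factor in the trajectory length.

## 1 Introduction

In robotics and autonomous driving, good behavior is often easier to demonstrate than to encode in a reward. GAIL (Ho and Ermon, 2016) therefore looks for a policy that no reward in a given class can distinguish from the demonstrations. The statistical question is whether such a policy is also close to the expert who produced them.

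Specifically, consider a Markov decision process with state space $\mathcal S$ and action space $\mathcal A$. An expert policy $\pi^*$ generates $n$ independent trajectories $(s_t^{(i)},a_t^{(i)})_{t=0}^{T-1}$, $i=1,\dots,n$. Given a reward class $\mathcal R$, GAIL solves

$$
\min_\pi\max_{r\in\mathcal R}\ \mathbb E_\pi r-\mathbb E_{\pi_n^*}r,
\qquad
\mathbb E_{\pi_n^*}r=\frac1{nT}\sum_{i=1}^n\sum_{t=0}^{T-1}r(s_t^{(i)},a_t^{(i)}),
$$

where $\mathbb E_\pi r$ is the long-run average reward of $\pi$. Chen et al. (2020, Theorem 1, "Main Result") bound the resulting error in terms of a covering number of $\mathcal R$ and an effective sample size $nT/\zeta$. The factor $\zeta$ is polylogarithmic in $T$ and does not depend on $n$.

The difficulty lies in the temporal dependence. Learning theory usually treats it in one of two ways:

- **Blocking and coupling** (Berbee, 1979; Yu, 1994; Mohri and Rostamizadeh, 2009). Samples separated by a lag $b$ are replaced by independent copies. Chen et al. take this route, and it remains in current use (Brock and Nagler, 2026). Its shortest form combines a coupling lemma, Hoeffding's inequality and a union bound. The replacement costs a failure probability of order $(nT/b)\beta(b)$, so $b$ must grow with $n$. As written, this route gives the theorem with $nT$ in place of $T$ inside $\zeta$. This also applies to the concatenation step of Chen et al.

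- **Online-to-batch conversion** (Agarwal and Duchi, 2013; Abélès et al., 2024; Chatterjee et al., 2024). A regret bound for a stable or delayed online learner is combined with martingale concentration. The resulting bounds contain an additive mixing error at the chosen lag. Here too the lag must grow with $n$ for the error to vanish.

We replace these constructions by a single expectation bound. Our contributions are as follows:

- We prove the main theorem of Chen et al., with their stated $\zeta$, directly from the definition of β-mixing.
- We show that $\zeta$ can be replaced by a quantity that depends on neither $n$ nor $T$.

Our work is most closely related to Dedecker and Merlevède (2014) and Steinke and Ullman (2017). Following Rio (2000) and Dedecker and Doukhan (2003), the former telescope the gradient of a power of a norm to obtain moment bounds for dependent sums. We borrow that telescoping step. The latter prove tail bounds for independent sums using the multiplicative stability of exponential weights, a dummy coordinate and a proxy of linear growth. We borrow these three ideas as well. The log-sum-exp potential is classical (Cesa-Bianchi and Lugosi, 2006), and Chatterjee et al. (2024) use stability of exponential weights for mixing data. What we add is a combination in which a drift cancels all short-range dependence, so that one expectation gives the high-probability bound. We make no priority claim for the rate itself.

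**Notation.** We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual norms, $\langle\cdot,\cdot\rangle$ for the inner product, and $\mathbf 1$ for the all-ones vector. The covering number of $\mathcal R$ at radius $\gamma$ in the supremum norm is $\mathcal N(\mathcal R,\gamma,\|\cdot\|_\infty)$. Logarithms are natural.

## 2 Generalization of GAIL

We begin with the distance and the assumptions of Chen et al. (2020).

**Definition 1.** Let $\mathcal R$ be a class of measurable functions on $\mathcal S\times\mathcal A$ with $\mathcal R=-\mathcal R$. The $\mathcal R$-distance is

$$
d_{\mathcal R}(\pi,\pi')=\sup_{r\in\mathcal R}\,[\mathbb E_\pi r-\mathbb E_{\pi'}r].
$$

The same formula with $\mathbb E_{\pi_n^*}$ defines the empirical distance $d_{\mathcal R}(\pi_n^*,\pi')$.

**Assumption 1.** Each expert trajectory is stationary, and for some $\beta_0,\beta_1,\alpha>0$,

$$
\beta(k):=\sup_\ell\ \mathbb E\sup_{A\in\sigma_{\ell+k}^\infty}\big|\mathbb P(A\mid\sigma_0^\ell)-\mathbb P(A)\big|\le\beta_0\exp(-\beta_1k^\alpha).
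$$

Here $\sigma_i^j$ is generated by the state-action pairs at times $i,\dots,j$.

**Assumption 2.** There is $B_r>0$ such that $\|r\|_\infty\le B_r$ for all $r\in\mathcal R$.

Chen et al. also assume the Markov property and bounded feature vectors. Neither is needed below.

**Theorem 1 (Main Result).** *Let Assumptions 1 and 2 hold, and let the learned policy $\hat\pi$ obey*

$$
d_{\mathcal R}(\pi_n^*,\hat\pi)-\inf_\pi d_{\mathcal R}(\pi_n^*,\pi)<\epsilon,
$$

*where infima range over the learner's policy class. Fix $\delta\in(0,1)$, $\gamma>0$ and an integer $b\ge1$ with*

$$
\sum_{b\le k<T}\beta(k)\le b\delta. \tag{1}
$$

*Then, with probability at least $1-\delta$,*

$$
d_{\mathcal R}(\pi^*,\hat\pi)-\inf_\pi d_{\mathcal R}(\pi^*,\pi)
\le 20B_r\sqrt{\frac{b}{nT}\log\frac{e\,\mathcal N(\mathcal R,\gamma,\|\cdot\|_\infty)}{\delta}}+4\gamma+\epsilon. \tag{2}
$$

*In particular, with $\zeta=(\beta_1^{-1}\log\frac{\beta_0T}{\delta})^{1/\alpha}$, the choices $b=\lceil\zeta\rceil$ and $\gamma=\sqrt{\zeta/(nT)}$ give*

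$$
d_{\mathcal R}(\pi^*,\hat\pi)-\inf_\pi d_{\mathcal R}(\pi^*,\pi)
\le O\!\left(\frac{B_r}{\sqrt{nT/\zeta}}\sqrt{\log\mathcal N\Big(\mathcal R,\sqrt{\tfrac{\zeta}{nT}},\|\cdot\|_\infty\Big)}+B_r\sqrt{\frac{\log(1/\delta)}{nT/\zeta}}\right)+\epsilon. \tag{3}
$$

Inequality (3) is the main theorem of Chen et al., and Remark 1 specifies its hidden constant. We explain the idea here. The complete proof is in Appendix A.1.

**Proof Sketch.** After passing to a cover with $K$ elements, we must bound the largest coordinate of a sum of centered reward vectors $X_t\in[-1,1]^K$. We follow the potential

$$
\Phi(z)=\log\Big(1+\frac\delta K\sum_{j=1}^Ke^{z_j}\Big)
$$

along the scaled partial sums, with a small negative drift. Its gradient has total mass $w\le1$, and one step changes the gradient by a small multiple of $w$.

Dependence at lags below $b$ therefore costs a multiple of $w$, and the drift cancels this cost. At larger lags we use $w\le1$, so the cost is proportional to the sum in (1). The expected final potential then carries a factor $\delta$, and Markov's inequality finishes the argument. ∎

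Condition (1) also admits a choice of $b$ that does not involve the sample size.

**Corollary 1.** *Let $C_\alpha=\sum_{j\ge1}e^{1-j^\alpha}$. In the setting of Theorem 1, inequality (2) holds with probability at least $1-\delta$ for*

$$
b=\Big\lceil\big(\beta_1^{-1}\max\{1,\log(C_\alpha\beta_0/\delta)\}\big)^{1/\alpha}\Big\rceil .
$$

Thus, at a fixed confidence level, the effective sample size is a constant fraction of $nT$. Bounds for kernel and neural network rewards follow by inserting their covering numbers into (2).

**Remark 1 (The Hidden Constant).** The explicit bound (2) has no side conditions beyond those stated. We read the $O(\cdot)$ in (3) in the usual regime $\delta\le1/2$ and $\zeta\ge1$, with $B_r$ fixed. The hidden constant is then at most $49+6/B_r$, whatever $n,T,\beta_0,\beta_1,\alpha$ and $\mathcal R$ are.

The original statement also needs such a reading, since it cannot be uniform as $\zeta\to0$ or $B_r\to0$. For independent samples and a finite class, letting $\beta_1\to\infty$ would eliminate the sampling error. Scaling the rewards down would make the covering number of any bounded class equal to one.

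## 3 Discussions

Blocking compares the law of the whole sample with an independent surrogate, so its error accumulates over trajectories. Our proof compares the conditional mean of one sample at a time with its unconditional mean. Each discrepancy is multiplied by a small change in the gradient, which is why $b$ need not grow with $n$.

The argument uses a supremum-norm cover at a single scale, as the theorem does. It does not produce the empirical Rademacher bound that appears as an intermediate step in Chen et al. Their convergence theorems for stochastic gradient algorithms are separate results and are not treated here.

## References

Abélès, B., Clerico, E. and Neu, G. (2024). Generalization bounds for mixing processes via delayed online-to-PAC conversions. arXiv:2406.12600.

Agarwal, A. and Duchi, J. C. (2013). The generalization ability of online algorithms for dependent data. *IEEE Transactions on Information Theory*, **59**. arXiv:1110.2529.

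Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, Amsterdam.

Brock, T. and Nagler, T. (2026). Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chatterjee, S., Mukherjee, M. and Sethi, A. (2024). Generalization bounds for dependent data using online-to-batch conversion. arXiv:2405.13666.

Chen, M., Wang, Y., Liu, T., Yang, Z., Li, X., Wang, Z. and Zhao, T. (2020). On computation and generalization of generative adversarial imitation learning. arXiv:2001.02792.

Dedecker, J. and Doukhan, P. (2003). A new covariance inequality and applications. *Stochastic Processes and their Applications*, **106** 63–80.

Dedecker, J. and Merlevède, F. (2014). Moment bounds for dependent sequences in smooth Banach spaces. arXiv:1404.0563.

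Ho, J. and Ermon, S. (2016). Generative adversarial imitation learning. In *Advances in Neural Information Processing Systems*.

Mohri, M. and Rostamizadeh, A. (2009). Rademacher complexity bounds for non-i.i.d. processes. In *Advances in Neural Information Processing Systems*.

Rio, E. (2000). *Théorie asymptotique des processus aléatoires faiblement dépendants*. Springer.

Steinke, T. and Ullman, J. (2017). Subgaussian tail bounds via stability arguments. arXiv:1701.03493.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *The Annals of Probability*, **22** 94–116.

## A Proofs in Section 2

### A.1 Proof of Theorem 1

We first prove a deviation bound for vectors, and then apply it to a cover of $\mathcal R$.

**Lemma 1.** *Let $X_1,\dots,X_m$ be mean-zero random vectors in $[-1,1]^K$, adapted to a filtration $(\mathcal F_t)$. Put $D_{\ell,t}=\|\mathbb E[X_t\mid\mathcal F_\ell]\|_\infty$. Suppose that $\delta\in(0,1)$ and an integer $b\ge1$ satisfy*

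$$
\sum_{t=\ell+b}^m\mathbb E D_{\ell,t}\le b\delta\qquad\text{for }\ell=1,\dots,m. \tag{4}
$$

*Then, with probability at least $1-\delta$,*

$$
\max_j\frac1m\sum_{t=1}^mX_{t,j}\le\sqrt{\frac{24\,bL}{m}},\qquad L=\log\frac{eK}\delta .
$$

**Proof.** Set $\eta=\sqrt{L/(6bm)}$ and $c=3b\eta^2$. The claimed bound equals $12b\eta$, so it is trivial if $\eta>1/(3b)$. We may therefore assume $c\le\eta\le1/3$. Define

$$
\Phi(z)=\log\Big(1+\frac\delta K\sum_{j=1}^Ke^{z_j}\Big),\qquad
Z_t=\sum_{\ell=1}^t(\eta X_\ell-c\mathbf 1),\qquad
p_t=\nabla\Phi(Z_t).
$$

Thus $p_{t,j}=\frac\delta K e^{Z_{t,j}-\Phi(Z_t)}>0$ and $\|p_t\|_1\le1$.

*Step 1: the gradient moves slowly.* Every coordinate of $Z_t-Z_{t-1}$ lies in $I=[-\eta-c,\eta-c]$, and $0\in I$. So from time $t-1$ to time $t$, each summand inside the logarithm, including the constant $1$, is multiplied by a factor in $e^I$. Hence $\Phi(Z_t)-\Phi(Z_{t-1})\in I$ as well. Since $I$ has length $2\eta$, we get $|\log(p_{t-1,j}/p_{t,j})|\le2\eta$, and therefore

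$$
\|p_t-p_{t-1}\|_1\le(e^{2\eta}-1)\|p_t\|_1\le3\eta\|p_t\|_1. \tag{5}
$$

The last inequality holds for $\eta\le1/3$ by convexity and $e^{2/3}<2$.

*Step 2: telescope the gradient.* The vector $p_0$ is deterministic, $\mathbb EX_t=0$, and $p_\ell-p_{\ell-1}$ is $\mathcal F_\ell$-measurable. By (5),

$$
\mathbb E\langle p_t,X_t\rangle
=\sum_{\ell=1}^t\mathbb E\big\langle p_\ell-p_{\ell-1},\,\mathbb E[X_t\mid\mathcal F_\ell]\big\rangle
\le3\eta\sum_{\ell=1}^t\mathbb E\big[\|p_\ell\|_1D_{\ell,t}\big].
$$

Sum over $t$ and collect the terms with the same $\ell$. For the at most $b$ indices $\ell\le t<\ell+b$, use $D_{\ell,t}\le1$. For the others, use $\|p_\ell\|_1\le1$ and (4). Since $c=3b\eta^2$, this gives

$$
\eta\sum_{t=1}^m\mathbb E\langle p_t,X_t\rangle\le c\sum_{\ell=1}^m\big(\mathbb E\|p_\ell\|_1+\delta\big). \tag{6}
$$

*Step 3: telescope the potential.* By convexity of $\Phi$,

$$
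\Phi(Z_t)-\Phi(Z_{t-1})\le\langle p_t,Z_t-Z_{t-1}\rangle=\eta\langle p_t,X_t\rangle-c\|p_t\|_1 .
$$

Sum over $t$, take expectations and insert (6). The terms $\mathbb E\|p_t\|_1$ cancel, leaving

$$
\mathbb E\,\Phi(Z_m)\le\log(1+\delta)+cm\delta\le\delta(1+cm).
$$

As $\Phi\ge0$, Markov's inequality gives $\Phi(Z_m)\le1+cm$ with probability at least $1-\delta$. On this event, for every $j$,

$$
\eta\sum_{t=1}^mX_{t,j}=Z_{m,j}+cm\le\Phi(Z_m)+\log\frac K\delta+cm\le L+2cm=2L .
$$

Dividing by $\eta m$ proves the lemma. ∎

**Proof of (2).** Let $\Delta=\sup_{r\in\mathcal R}[\mathbb E_{\pi^*}r-\mathbb E_{\pi_n^*}r]$. Since $\mathcal R=-\mathcal R$, we have $|d_{\mathcal R}(\pi^*,\pi)-d_{\mathcal R}(\pi_n^*,\pi)|\le\Delta$ for every $\pi$. The hypothesis on $\hat\pi$ then yields

$$
d_{\mathcal R}(\pi^*,\hat\pi)-\inf_\pi d_{\mathcal R}(\pi^*,\pi)\le2\Delta+\epsilon. \tag{7}
$$

We may assume that $K=\mathcal N(\mathcal R,\gamma,\|\cdot\|_\infty)$ is finite. Take a $\gamma$-cover $r_1,\dots,r_K$, truncated to $[-B_r,B_r]$ if necessary. List the $m=nT$ state-action pairs as $x_1,\dots,x_m$, one trajectory after another, and put

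$$
\mathcal F_t=\sigma(x_1,\dots,x_t),\qquad X_{t,j}=\frac{\mathbb E_{\pi^*}r_j-r_j(x_t)}{2B_r}.
$$

By stationarity, $X_t$ has mean zero. Each of its coordinates takes values in an interval of length one inside $[-1,1]$.

To check (4), let $\ell<t$. There are two cases.

- If $x_\ell$ and $x_t$ lie in different trajectories, then $X_t$ is independent of $\mathcal F_\ell$, so $D_{\ell,t}=0$. This is always the case when $t-\ell\ge T$.
- If they lie in the same trajectory, the earlier trajectories can be dropped from the conditioning by independence. Each coordinate has range at most one, so $D_{\ell,t}$ is at most the total variation distance between the conditional and unconditional laws of $X_t$. By the definition of $\beta$, this gives $\mathbb ED_{\ell,t}\le\beta(t-\ell)$.

Thus (1) implies (4). By the covering property and Lemma 1, with probability at least $1-\delta$,

$$
\Delta\le2\gamma+2B_r\max_j\frac1m\sum_{t=1}^mX_{t,j}\le2\gamma+10B_r\sqrt{\frac{b\log(eK/\delta)}{nT}} .
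$$

Together with (7), this proves (2). ∎

**Proof of (3).** For $k\ge\zeta$, Assumption 1 gives $\beta(k)\le\delta/T$. Hence $b=\lceil\zeta\rceil$ satisfies (1). Take $\gamma=\sqrt{\zeta/(nT)}$. For $\zeta\ge1$ and $\delta\le1/2$, we have $b\le2\zeta$ and $1\le2\log(K/\delta)$. The right-hand side of (2) is therefore at most

$$
(20\sqrt6\,B_r+4\sqrt2)\,\gamma\sqrt{\log(K/\delta)}+\epsilon
\le(49B_r+6)\sqrt{\frac{\zeta}{nT}}\Big(\sqrt{\log K}+\sqrt{\log(1/\delta)}\Big)+\epsilon ,
$$

which is (3). ∎

### A.2 Proof of Corollary 1

Let $u=\max\{1,\log(C_\alpha\beta_0/\delta)\}$, so that $\beta_1b^\alpha\ge u\ge1$. For $j\ge1$ and $jb\le k<(j+1)b$, we have $\beta_1k^\alpha\ge uj^\alpha\ge u+j^\alpha-1$. Hence

$$
\sum_{b\le k<T}\beta(k)\le b\beta_0e^{-u}\sum_{j\ge1}e^{1-j^\alpha}=b\beta_0C_\alpha e^{-u}\le b\delta .
$$

This is condition (1), so Theorem 1 applies. ∎
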